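# A Short Proof and a Correction of Necessary Optimality Conditions for Multiobjective Bilevel Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Gadhi and Dempe stated two necessary optimality conditions for multiobjective bilevel problems with locally Lipschitz data and locally uniformly bounded lower level feasible sets. We derive their Fritz John condition from one separation argument, without scalarization, chain rule or sum rule. The proof gives more: the condition holds at every feasible point, with complementary slackness and with zero multipliers for the upper level data. Their other condition, of Karush–Kuhn–Tucker type, is false as stated, for two independent reasons. The same separation argument proves a corrected version, in which the Abadie condition refers to the bilevel feasible set and the objectives are subdifferentiated separately.

**Keywords** Bilevel programming · Multiobjective optimization · Fritz John condition · Abadie constraint qualification · Clarke subdifferential

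## 1 Introduction

In a bilevel problem, some of the variables are required to solve a second optimization problem. Optimality conditions are usually obtained by expressing this requirement through explicit constraints.

Ye and Zhu [1] used the lower level value function for this purpose. They observed that the resulting constraints always violate the nonsmooth Mangasarian–Fromovitz constraint qualification. Ye [2] extended the Abadie constraint qualification to bilevel problems; as far as we recall, a max–min constraint of the kind used below also appears there. Gadhi and Dempe [3] treated several upper level objectives by means of a max–min function $\Psi$, built from the signed distance of Hiriart-Urruty [4]. They stated a Karush–Kuhn–Tucker (KKT) condition under an Abadie hypothesis [3, Theorem 3.1], and a Fritz John condition without any constraint qualification [3, Theorem 3.2]. Their proof of the latter passes through two auxiliary vector problems and a scalarization, and then applies chain and sum rules. The same reformulation and scalarization are used in recent work of Lara, Pandey and Singh [5].

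We prove the Fritz John theorem in full generality without these steps. The function $\Psi(x,y)$ compares $y$ with competitors $z$. The choice $z=y$ shows that $\Psi$ and the lower level constraints cannot all be negative near a feasible point, and separation turns this fact into multipliers. This carries the observation of [1] over to $\Psi$. The separation argument itself is classical.

We do not prove the KKT theorem of [3] as stated, because it is false. We give two counterexamples and prove a corrected theorem. Its constraint qualification is the weakest one that yields the corrected conclusion for all locally Lipschitz objectives. Converses of this type go back to Gould and Tolle [6]; for smooth multiobjective problems, see Haeser and Ramos [7].

Section 2 contains the separation argument. Section 3 contains the two theorems, numbered as their counterparts in [3], followed by the counterexamples. Section 4 concludes.

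## 2 Preliminaries

Norms are Euclidean, $\mathbb B$ is the closed unit ball, and inequalities between vectors, strict or not, are componentwise. The polar of a cone $N$ is $N^\circ:=\{d:\langle \eta,d\rangle\le 0\ \ \forall \eta\in N\}$. The contingent cone $K(A,\bar u)$ consists of all $d$ for which there are $t_k\downarrow0$ and $d_k\to d$ with $\bar u+t_kd_k\in A$.

The signed distance to $-\mathbb R^q_+$ is the Lipschitz function
$$\Delta(w):=\operatorname{dist}(w,-\mathbb R^q_+)-\operatorname{dist}\big(w,\mathbb R^q\setminus(-\mathbb R^q_+)\big).$$
We have $\Delta(w)\le0$ iff $w\le0$, and $\Delta(w)<0$ iff $w<0$. If $q=1$, then $\Delta(w)=w$.

For a function $\varphi$ that is Lipschitz near $\bar u$, the Clarke derivative and subdifferential are
$$\varphi^\circ(\bar u;d):=\limsup_{u\to\bar u,\ t\downarrow0}\frac{\varphi(u+td)-\varphi(u)}t,\qquad 
\partial\varphi(\bar u):=\{\xi:\langle\xi,d\rangle\le\varphi^\circ(\bar u;d)\ \ \forall d\}.$$
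The Fritz John theorem will need only the following fact about them.

**Proposition 2.1** [8, Proposition 2.1.2] *The set $\partial\varphi(\bar u)$ is nonempty, convex and compact, and $\varphi^\circ(\bar u;d)=\max\{\langle\xi,d\rangle:\xi\in\partial\varphi(\bar u)\}$.*

The next lemma is a standard alternative of Gordan type; compare [5, Lemma 2.3].

**Lemma 2.1** *Let $\varphi_1,\dots,\varphi_r$, $r\ge1$, be Lipschitz near $\bar u$, and let $N$ be a nonempty closed convex cone. At least one of the following holds.*

(i) *There is $\lambda\in\mathbb R^r_+\setminus\{0\}$ with $0\in\sum_i\lambda_i\partial\varphi_i(\bar u)+N$.*

(ii) *There is $d\in N^\circ$ such that $\varphi_i(\bar u+td')<\varphi_i(\bar u)$ for all $i$, all small $t>0$ and all $d'$ near $d$.*

*Proof* Suppose that (i) fails. Since each $\partial\varphi_i(\bar u)$ is convex, the compact convex set $C:=\operatorname{conv}\bigcup_i\partial\varphi_i(\bar u)$ does not meet $-N$. Strict separation gives $d$ with
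$$\max_{\xi\in C}\langle\xi,d\rangle<\inf_{\eta\in -N}\langle\eta,d\rangle .$$
As $N$ is a cone, the infimum is $0$. Hence $d\in N^\circ$, and $\varphi_i^\circ(\bar u;d)<0$ for all $i$. With $L$ a common Lipschitz constant,
$$\varphi_i(\bar u+td')-\varphi_i(\bar u)\le t\,\varphi_i^\circ(\bar u;d)+o(t)+Lt\|d'-d\|,$$
which gives (ii). □

## 3 Necessary Optimality Conditions

Let $F=(F_1,\dots,F_n)$, $G=(G_1,\dots,G_p)$, $g=(g_1,\dots,g_q)$ and the real function $f$ be locally Lipschitz in $u=(x,y)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$. Put
$$Y(x):=\{y:g(x,y)\le0\},\qquad S(x):=\operatorname*{argmin}_{y\in Y(x)}f(x,y).$$
The bilevel problem is
$$(P)\qquad \text{Minimize } F(u)\quad\text{over}\quad \bar S:=\{(x,y):G(x,y)\le0,\ y\in S(x)\}.$$
A point $\bar u\in\bar S$ is a *local weak efficient solution* if no $u\in\bar S$ near $\bar u$ satisfies $F(u)<F(\bar u)$.

Fix $\bar u=(\bar x,\bar y)\in\bar S$. As in [3], we assume throughout that $\bigcup_{x\in U}Y(x)$ is bounded for some neighborhood $U$ of $\bar x$, and we define
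$$\Theta:=\operatorname{cl}\bigcup_{x\in U}Y(x)+\mathbb B,$$
$$\psi(x,y,z):=\min\{f(x,y)-f(x,z),\,-\Delta(g(x,z))\},\qquad \Psi(x,y):=\max_{z\in\Theta}\psi(x,y,z).$$
The set $\Theta$ is compact and has $\bar y$ in its interior. The single level problem of [3] has the feasible set
$$E:=\{u:\pi(u)\le0\},\qquad \pi:=(G,g,\Psi).$$

**Lemma 3.1** *The function $\Psi$ is locally Lipschitz, and*
$$\Psi(x,y)\le0\quad\text{if } y\in S(x),\tag{1}$$
$$\Psi(x,y)\ge0\quad\text{if } y\in Y(x)\cap\Theta.\tag{2}$$
*In particular, $\bar S\subseteq E$ and $\Psi(\bar u)=0$.*

*Proof* On every ball the functions $\psi(\cdot,\cdot,z)$, $z\in\Theta$, have a common Lipschitz constant, which their maximum inherits. Let $y\in S(x)$. The first entry of the minimum defining $\psi$ is nonpositive for $z\in Y(x)$, and the second is negative for $z\notin Y(x)$. This gives (1). For (2), note that $\psi(x,y,y)=0$. □

Let $N$ be the closed convex cone generated by the sets $\partial\pi_i(\bar u)$ with $\pi_i(\bar u)=0$, and let $T^{Lin}(\bar u):=N^\circ$. In [3] these two cones are written with weights $t\ge0$ satisfying $\|t\|\le1$ and $\langle t,\pi(\bar u)\rangle=0$. Such weights vanish at the inactive indices and include the unit vectors of the active ones, so the definitions agree.

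**Definition 3.1** The *Abadie condition holds at $\bar u$ relative to a set $A$* if $T^{Lin}(\bar u)\subseteq K(A,\bar u)$.

Theorem 3.1 of [3] asserts that a local weak efficient solution at which the Abadie condition holds relative to $E$ satisfies
$$0\in\partial\Big(\sum_{i=1}^n\lambda_iF_i\Big)(\bar u)+N\quad\text{for some }\lambda\in\mathbb R^n_+\setminus\{0\}.\tag{3}$$
The corrected theorem replaces $E$ by $\bar S$, and (3) by
$$0\in\sum_{i=1}^n\lambda_i\partial F_i(\bar u)+N\quad\text{for some }\lambda\in\mathbb R^n_+\setminus\{0\}.\tag{4}$$
Examples 3.1 and 3.2 below show that neither change suffices alone.

**Theorem 3.1** *If $\bar u$ is a local weak efficient solution of $(P)$ and the Abadie condition holds at $\bar u$ relative to $\bar S$, then (4) holds.*

*Conversely, let $f$, $g$, $G$ be such that this Abadie condition fails at $\bar u\in\bar S$. Then there are convex objectives $F_1,\dots,F_n$ for which $\bar u$ is a local weak efficient solution and both (3) and (4) fail.*

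*Proof* If (4) fails, Lemma 2.1 applied to $F_1,\dots,F_n$ and $N$ gives a direction $d\in N^\circ\subseteq K(\bar S,\bar u)$ as in (ii). Choose $t_k\downarrow0$ and $d_k\to d$ with $\bar u+t_kd_k\in\bar S$. Then $F(\bar u+t_kd_k)<F(\bar u)$ for large $k$, contradicting local weak efficiency.

For the converse, take a unit vector $d\in N^\circ\setminus K(\bar S,\bar u)$. There is $c\in(0,1)$ such that
$$\varphi(u):=c\|u-\bar u\|-\langle d,u-\bar u\rangle\ge0\quad\text{for all }u\in\bar S\text{ near }\bar u.$$
Indeed, otherwise some sequence $u_k\to\bar u$ in $\bar S\setminus\{\bar u\}$ would satisfy $(u_k-\bar u)/\|u_k-\bar u\|\to d$, which would put $d$ in $K(\bar S,\bar u)$.

Set $F_i:=\varphi$ for all $i$. Then $\bar u$ is a local weak efficient solution, and $\partial\varphi(\bar u)=c\mathbb B-d$. Every element of the right-hand side of (3) or (4) has scalar product at most $(c-1)\sum_i\lambda_i<0$ with $d$, and so is nonzero. □

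The original hypothesis and conclusion can be recovered under additional assumptions.

**Corollary 3.1** *Let $\bar u$ be a local weak efficient solution of $(P)$ at which the Abadie condition holds relative to $E$. Suppose that $E$ and $\bar S$ coincide near $\bar u$, which is the case if*
$$Y(x)=\operatorname{cl}\{z:g(x,z)<0\}\quad\text{for all }x\text{ near }\bar x.\tag{5}$$
*Then (4) holds. If moreover $n=1$, or each $F_i$ is Clarke regular at $\bar u$ (for instance convex or continuously differentiable), then (3) holds.*

*Proof* Assume (5), and let $(x,y)\in E$ with $x$ near $\bar x$. If $g(x,z)<0$, then $z\in\Theta$ and $-\Delta(g(x,z))>0$, so $\Psi(x,y)\le0$ forces $f(x,y)\le f(x,z)$. By (5) and continuity, this inequality extends to all $z\in Y(x)$. Hence $(x,y)\in\bar S$, and the two sets coincide near $\bar u$.

Whenever they do, $K(E,\bar u)=K(\bar S,\bar u)$, and Theorem 3.1 gives (4). Finally, $\partial(\sum_i\lambda_iF_i)(\bar u)=\sum_i\lambda_i\partial F_i(\bar u)$ for $\lambda\ge0$ if $n=1$ or all $F_i$ are regular at $\bar u$ [8, Sect. 2.3]. □

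We come to the main result, the Fritz John theorem. Its proof uses only Lemmas 2.1 and 3.1.

**Theorem 3.2** *Let $\bar u$ be a local weak efficient solution of $(P)$, or merely a feasible point. Then there is a nonzero $(\lambda,\mu,\nu,\gamma)\in\mathbb R^n_+\times\mathbb R^p_+\times\mathbb R^q_+\times\mathbb R_+$ such that*
$$0\in\sum_{i=1}^n\lambda_i\partial F_i(\bar u)+\sum_{j=1}^p\mu_j\partial G_j(\bar u)+\sum_{s=1}^q\nu_s\partial g_s(\bar u)+\gamma\,\partial\Psi(\bar u).\tag{6}$$
*One can take $\lambda=0$, $\mu=0$ and $\nu_sg_s(\bar u)=0$ for all $s$.*

*Proof* Apply Lemma 2.1, with the cone $\{0\}$, to $\Psi$ and those $g_s$ that vanish at $\bar u$. Alternative (ii) would give points $(x,y)$ arbitrarily close to $\bar u$ at which all these functions are negative. Close to $\bar u$, the other $g_s$ are also negative and $y\in\Theta$. This contradicts (2). Hence (i) holds, and it is (6) with all remaining multipliers equal to zero. □

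*Remark 3.1* With $m:=n+p+q+1$ and $y^*:=(\lambda,\mu,\nu,\gamma)\in(-\mathbb R^m_+)^\circ\setminus\{0\}$, inclusion (6) is the conclusion of [3, Theorem 3.2]. The coefficients printed there as $y^*_{i-n}$ and $y^*_{i-n-p}$ stand for $y^*_i$, as the proof in [3] shows. Read literally, the printed formula does not contain $y^*_{m-1}$, so the corresponding unit vector satisfies it.

*Remark 3.2* The nonsmooth Mangasarian–Fromovitz constraint qualification for $\pi\le0$ requires
$$0\notin\operatorname{conv}\bigcup\{\partial\pi_i(\bar u):\pi_i(\bar u)=0\}.$$
Contrary to the suggestion in [3], Theorem 3.2 shows that it fails at every feasible point $\bar u$ of $(P)$. The theorem also shows that (6) alone cannot distinguish solutions from other feasible points.

It remains to disprove [3, Theorem 3.1]. In the first example, $E$ is larger than $\bar S$ in every neighborhood of the solution.

*Example 3.1* Let $x,y\in\mathbb R$, $\bar u=(0,0)$, and
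$$F=x,\qquad G=y-1,\qquad f=x\max\{y-1,0\},\qquad g=(y^2-1)(y-2)^2.$$
Here $Y(x)=[-1,1]\cup\{2\}$. The function $f(x,\cdot)$ vanishes on $[-1,1]$, and $f(x,2)=x$. Thus $\bar S=[0,\infty)\times[-1,1]$, and $\bar u$ solves $(P)$ globally.

Let $|y|<1$. The first entry of $\psi(x,y,z)$ is zero for $|z|\le1$, and the second is nonpositive for $|z|>1$. Together with (2), this gives $\Psi(x,y)=0$. Hence $\bar u\in\operatorname{int}E$, and the Abadie condition holds relative to $E$.

Since $G$ and $g$ are inactive at $\bar u$, we have $N=\{0\}$. As $\nabla F=(1,0)$, both (3) and (4) fail. The first coordinate of (6) also forces $\lambda=0$, so Theorem 3.2 cannot be strengthened to give $\lambda\ne0$.

The points $(x,0)$ with $x<0$ satisfy $\Psi(x,0)=0$ and $0\in Y(x)\setminus S(x)$. They therefore also disprove [3, Lemma 3.2], on which the local equivalence claimed there rests.

In the second example the reformulation is exact, and (3) still fails.

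*Example 3.2* Let $x\in\mathbb R^2$, $y\in\mathbb R$ and $\bar u=0$. The function $a(t):=t\sin(\ln|t|)$, with $a(0):=0$, is Lipschitz, since it is continuous and $|a'(t)|\le\sqrt2$ for $t\neq0$. Put $b(x):=x_2-a(x_1)$ and
$$F_1=-x_1+b(x),\qquad F_2=-x_1-b(x),$$
$$G=\big(\max\{x_1-|b(x)|,0\}\big)^2,\qquad f=0,\qquad g=y^2-1.$$
Then $\Psi\equiv0$ and
$$E=\bar S=\{(x,y):|b(x)|\ge x_1,\ |y|\le1\}.$$
On this set $\max\{F_1,F_2\}=|b(x)|-x_1\ge0$, while $F(\bar u)=0$. So $\bar u$ is weak efficient.

The function $G$ is the square of a Lipschitz function vanishing at $\bar u$. Its Lipschitz constant on $r\mathbb B$ is therefore $O(r)$, whence $\partial G(\bar u)=\{0\}$. As $g$ is inactive, $N=\{0\}$.

To verify the Abadie condition, let $d\in\mathbb R^3$. If $d_1\le0$, then $td\in E$ for all small $t>0$. If $d_1>0$, choose $\sigma\in\{-1,1\}$ with $\sigma d_2\le0$, and $t_k\downarrow0$ with $\sin(\ln(t_kd_1))=\sigma$. Then
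$$|b(t_kd_1,t_kd_2)|=t_k|d_2-\sigma d_1|\ge t_kd_1,$$
so $t_kd\in E$ for large $k$. Thus $K(E,\bar u)=K(\bar S,\bar u)=\mathbb R^3$.

Finally,
$$\lambda_1F_1+\lambda_2F_2=-(\lambda_1+\lambda_2)x_1+(\lambda_1-\lambda_2)\big(x_2-a(x_1)\big).$$
Every Clarke subgradient of this function has second coordinate $\lambda_1-\lambda_2$. If $0$ is a subgradient at $\bar u$, then $\lambda_1=\lambda_2$. The function is then $-2\lambda_1x_1$, which forces $\lambda=0$. Hence (3) fails.

## 4 Conclusions

The Fritz John theorem of Gadhi and Dempe follows, under its original assumptions, from the identity $\psi(x,y,y)=0$ for $y\in Y(x)$ and one separation. Optimality plays no role in it. Their KKT theorem is false as stated. It becomes true, by the same separation, when the Abadie condition is taken relative to the bilevel feasible set and each objective is subdifferentiated separately. No weaker constraint qualification gives this conclusion for all locally Lipschitz objectives.
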